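# Conjugacy for Dependent Beta and Gamma Processes: Classification, and a Stationary Prior on the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta and gamma processes are conjugate priors, but their covariate-dependent versions usually are not. We determine when conjugacy survives, for jointly completely random families with infinitely many jumps whose sizes are independent of their locations. Conjugate beta or stable-beta processes at two covariates must be independent or identical. Under a Poisson likelihood, only the gamma process admits nontrivial conjugate dependence. On a finite set of covariates its Lévy measure then decomposes into proper gamma distributions indexed by heaps of pieces, and every marginal posterior is a finite mixture of gamma processes. Our main theorem constructs a stationary conjugate gamma process indexed by the plane, with a correlation that is continuous and vanishes at infinity. It is a subsequential scaling limit of the hard hexagon model at negative activity. At a small distance $r$, its correlation differs from one by order $r^{2/5}$.

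## 1. Introduction

Much of the appeal of the beta and gamma processes comes from conjugacy. After data are observed, the atoms that have not yet been seen form a process of the same family. Wang & Carin (2012) used this property to decompose both Lévy measures into proper beta and gamma distributions. In their gamma decomposition the term with shape $h$ has a weight of the form $z^h/h$, and the remainder after each round is again a gamma process.

Many applications need one random measure for each value of a covariate, such as a time or a position in an image (MacEachern, 1999; Rao & Teh, 2009; Williamson et al., 2010; Lin et al., 2010). It is easy to give these measures beta or gamma marginals *a priori*. The difficulty is to keep that form after data have been observed at other covariates. For gamma processes this is possible on the time axis (Papaspiliopoulos et al., 2016). We ask which dependent priors have this property, and whether a stationary one exists on the plane.

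The weights $z^h/h$ point to the answer. They count stacks of $h$ identical pieces placed on one site. When a piece may cover several covariates, stacks become *heaps* (Viennot, 1986), and the same formula describes every nontrivial Poisson-conjugate dependent prior. The familiar examples come from the loops of a Markov process with local times, a mechanism that planar Lévy processes lack. We show that heaps of triangles work on the plane.

The contributions, all within the class of priors defined in Section 2.1, are as follows:

- Beta and stable-beta processes admit no nontrivial conjugate dependence (Theorem 1).

- On a finite covariate set, the irreducible Poisson-conjugate priors are exactly the heap decompositions of gamma processes (Theorem 2). Their marginal posteriors are finite mixtures of gamma processes (Theorem 3). The classification builds on (Bar-Lev et al., 1994) and (Bernardoff, 2006).

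- There is a stationary conjugate gamma process on $\mathbb R^2$ whose correlation is continuous and vanishes at infinity (Theorem 4). This is the main result. Normalization gives a stationary spatial Dirichlet process whose posterior at each location is a finite mixture of Dirichlet processes.

Full proofs appear in the Supplementary Material at the end of the paper.

## 2. Background

### 2.1. Dependent Lévy processes

Fix a diffuse probability measure $\alpha$ on a Polish space $\Omega$. A *dependent Lévy process* is a family $(\Phi_x)$ of random measures on $\Omega$ such that, for every finite set $V$ of covariates,

$$(\Phi_x)_{x\in V}=\sum_i p_i\,\delta_{\omega_i},\qquad p_i\in[0,\infty)^V\setminus\{0\},$$

where $\{(p_i,\omega_i)\}$ is a Poisson process with mean measure $\rho(dp)\alpha(d\omega)$. The family is thus completely random in the sense of (Kingman, 1967). We call $\rho=\rho_V$ its Lévy measure, and require the Laplace exponent

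$$\psi(s)=\int(1-e^{-\langle s,p\rangle})\,\rho(dp),\qquad s\in[0,\infty)^V,$$

to be finite. The *marginal* $\rho_x$ is the image of $\rho$ under $p\mapsto p_x$, restricted to $(0,\infty)$. We assume throughout that each $\rho_x$ has infinite mass. The gamma process $\Gamma\mathrm P(a\alpha,\theta)$ has $\rho_x(dp)=ap^{-1}e^{-p/\theta}dp$.

Two groups of members are independent exactly when they share no atoms. A finite family with at least two members is *irreducible* if it does not split into two independent groups and no member is a constant multiple of another. Every finite family is obtained from single processes and irreducible families by taking multiples and independent unions.

### 2.2. Conjugacy

At each $x\in V$ we observe a Poisson process with intensity $n_x\Phi_x$. The observations are conditionally independent, and the exposures $n_x\ge0$ are real. The posterior has two independent parts (James, 2017). The unseen atoms have Lévy measure

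$$e^{-\langle n,p\rangle}\rho(dp). \tag{1}$$

An atom seen with count vector $y$ has an independent jump, with law proportional to $p^ye^{-\langle n,p\rangle}\rho(dp)$.

The prior is *Poisson-conjugate* if, for all $V$, $n$ and $x\in V$, the $x$-marginal of (1) has the form $re^{-bp}\rho_x(dp)$ for constants $r>0$ and $b$. For gamma marginals, this says that the unseen atoms at each covariate still form a gamma process.

### 2.3. Heaps of pieces

A *piece* is a nonempty subset $S\subseteq V$, and it carries an activity $z_S\ge0$. A *layer* is a nonempty finite family of disjoint pieces. For $U\subseteq V$ put

$$Z_U=1+\sum_{\text{layers }I\text{ inside }U}\ \prod_{S\in I}(-z_S).$$

The activities are *admissible* if $Z_U>0$ for all $U\subseteq V$.

A *heap on* $A\subseteq V$ is a finite, possibly empty, sequence of layers. Each piece of the first layer must meet $A$, and each later piece must meet a piece of the preceding layer. A *pyramid* is a heap whose first layer is a single piece.

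For a heap $\xi$, let $|\xi|$ be its number of pieces and $z^\xi$ the product of their activities. Let $h_x(\xi)$ be the number of its pieces that contain $x$. We say that $\xi$ *visits* $B$ if one of its pieces meets $B$. Give each pyramid the mass $\mu(\xi)=z^\xi/|\xi|$, and write $\mu[A,B,\dots]$ for the mass of the pyramids that visit every listed set.

We use two standard identities of formal power series (Cartier & Foata, 1969; Viennot, 1986):

$$-\log Z_V=\sum_{\text{pyramids }\xi}\mu(\xi),\qquad H(A):=\sum_{\text{heaps }\xi\text{ on }A}z^\xi=\frac{Z_{V\setminus A}}{Z_V}=e^{\mu[A]}. \tag{2}$$

These series converge for admissible activities (Supplement B).

## 3. Beta process

The stable-beta process (Teh & Görür, 2009) has Lévy measure

$$a\,\pi^{-1-\sigma}(1-\pi)^{c+\sigma-1}d\pi,\qquad 0<\pi<1, \tag{3}$$

with $a>0$, $0\le\sigma<1$ and $c>-\sigma$. The beta process is the case $\sigma=0$. After $n_x$ conditionally independent Bernoulli processes are observed at each $x$, the unseen atoms have Lévy measure $\prod_x(1-\pi_x)^{n_x}\rho(d\pi)$. We call the prior *Bernoulli-conjugate* if all marginals of this measure have the form (3), for all integers $n_x\ge0$. The parameters may depend on $x$ and $n$ in any way.

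**Theorem 1** *A dependent Lévy process with beta or stable-beta marginals is Bernoulli-conjugate if and only if any two of its members are either independent or almost surely equal.*

A conjugate model of this kind must therefore pool the data from two covariates completely or not at all. The obstruction comes from the marginals (3). Applying $\pi=1-e^{-p}$ to the jumps of the gamma processes below gives dependent feature probabilities whose unseen atoms do stay in a fixed, non-beta family under Bernoulli sampling.

## 4. Gamma process

### 4.1. Lévy measure decomposition

Choose a shape $a>0$, scales $\vartheta_x>0$ and admissible activities. Let $\gamma_x$ be the measure $p^{-1}e^{-p/\vartheta_x}dp$ on the $x$-axis of $[0,\infty)^V$. With $\mathrm{Gamma}(0,\vartheta)$ denoting the unit mass at zero, define

$$\rho=a\sum_{x\in V}\gamma_x+a\sum_{\text{pyramids }\xi}\frac{z^\xi}{|\xi|}\ \bigotimes_{x\in V}\mathrm{Gamma}\big(h_x(\xi),\vartheta_x\big). \tag{4}$$

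**Theorem 2** *The Lévy measure (4) is Poisson-conjugate and has gamma marginals. Its Laplace exponent is*

$$\psi=a\log P,\qquad P(s)=\sum_{A\subseteq V}H(A)\prod_{x\in A}\vartheta_xs_x. \tag{5}$$

*Conversely, every irreducible Poisson-conjugate dependent Lévy process on a finite set has the form (4), with zero activity on the one-point pieces.*

The converse does not assume gamma marginals. In particular, it excludes nontrivial conjugate dependence for generalized gamma processes with positive discount.

Take one covariate and one piece, with $z=1/(k+1)$ and $\vartheta=\theta/(k+1)$. Then (4) splits $\Gamma\mathrm P(a\alpha,\theta/k)$ into $\Gamma\mathrm P(a\alpha,\theta/(k+1))$ and terms of weight $1/((k+1)^hh)$. This is round $k$ of the decomposition in (Wang & Carin, 2012).

### 4.2. Correlation between covariates

Draw a heap $\xi$ on $A$ with probability $z^\xi/H(A)$. Let $C(A,B)$ be the probability that it visits $B$, and set $C(A,B)=1$ if $A$ meets $B$. We omit braces around single points.

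**Proposition 1** *For the process $(G_x)$ defined by (4), $C(x,y)$ is the correlation of $G_x(\mathcal A)$ and $G_y(\mathcal A)$ whenever $\alpha(\mathcal A)>0$. For disjoint $A$ and $B$,*

$$1-C(A,B)=\frac{H(A\cup B)}{H(A)H(B)}=e^{-\mu[A,B]}. \tag{6}$$

*For all nonempty $A,B$ and all $y$,*

$$C(A,y)\ge C(A,B)\,\min_{x\in B}C(x,y). \tag{7}$$

In particular $C(x,y)\ge C(x,w)C(w,y)$. For a stationary conjugate gamma process on $\mathbb R^d$ this gives $C(0,x)\ge C(0,x/k)^k$ for every $k$. If $1-C(0,x)=o(|x|)$ at the origin, it follows that $C\equiv1$. Smooth correlation functions, such as the squared exponential, are therefore incompatible with conjugacy.

### 4.3. Simulation

The second sum in (4) has finite mass, which leads to the following construction.

**Simulation procedure**:

1: Draw a $\mathrm{Poisson}(-a\log Z_V)$ number of atoms from $\alpha$.

2: For each atom, draw a pyramid $\xi$ with probability proportional to $\mu(\xi)$. Then draw independent jumps $\mathrm{Gamma}(h_x(\xi),\vartheta_x)$ for $x\in V$.

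3: At each $x$, add an independent $\Gamma\mathrm P(a\alpha,\vartheta_x)$.

An irreducible conjugate prior thus shares only finitely many atoms between covariates. Constructions that share an entire gamma component between non-proportional measures (Rao & Teh, 2009; Lijoi et al., 2014) are not conjugate in our sense.

### 4.4. Posterior estimation

Our definition of conjugacy concerns only the unseen atoms, but it also controls the observed ones. A polynomial is *multi-affine* if it has degree at most one in each variable, as in (5).

**Theorem 3** *Suppose that $\psi=a\log P$ with $P$ multi-affine. Let Poisson data with exposures $n$ have distinct atoms $\omega_i$ and count vectors $y_i$. For any $x\in V$, observed or not, put $\theta_x(n)=\partial_x\log P(n)$. The posterior of $G_x$ is the mixture of*

$$\Gamma\mathrm P\Big(a\alpha+\sum_iJ_i\delta_{\omega_i},\ \theta_x(n)\Big) \tag{8}$$

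*over independent variables $J_i\in\{0,\dots,|y_i|\}$, where $|y_i|$ is the total count. Their laws are determined by*

$$\mathbb E\,(1+s\theta_x(n))^{-J_i}=\frac{\partial^{y_i}\psi(n+se_x)}{\partial^{y_i}\psi(n)},\qquad s\ge0. \tag{9}$$

*If the data are instead finitely many draws from the normalized measures, the posterior of $G_x/G_x(\Omega)$ is a finite mixture of Dirichlet processes with parameters $a\alpha+\sum_iJ_i\delta_{\omega_i}$. The $J_i$ need not then be independent.*

Data from other covariates thus enter through one effective exposure and one effective count per observed atom.

### 4.5. Related work

Theorem 2 has two close antecedents. Bar-Lev et al. (1994) classified the natural exponential families in which each coordinate's variance depends only on its own mean. Lemma 1 in Supplement A is the relevant case of their result. Bernardoff (2006) determined when $P^{-a}$, with $P$ multi-affine, is infinitely divisible, and his sign conditions become $z_S\ge0$ here. We add the connection with conjugacy and the heap representation, whose inequality (7) drives Section 5.

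Posteriors of the form (8) were obtained for Markov dependence on time by Papaspiliopoulos et al. (2016). Related bivariate gamma processes are studied in (Spanò & Lijoi, 2016). When $P$ is a determinant one obtains permanental processes and Markovian loop soups (Eisenbaum & Kaspi, 2009; Le Jan, 2011). The Markov property of the layers of a random heap appears in (Abbes & Mairesse, 2015).

## 5. Gamma process on the plane

On the line, the loop soup of a killed Lévy process with local times gives a stationary conjugate prior. A genuinely two-dimensional Lévy process has no local times (Kesten, 1969), so this construction does not extend to the plane. We use a different family of heaps.

### 5.1. Heaps of triangles

Let $\mathbb L\subset\mathbb C$ be the triangular lattice with unit spacing. The pieces are the upward triangles $u+\{0,1,e^{i\pi/3}\}$ with $u\in\mathbb L$, all with activity $z$. Two different pieces meet exactly when their base points are neighbors. Hence $Z_U$ is a partition function of the hard hexagon model at activity $-z$.

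Let $F(z)$ be the $\mu$-mass of the pyramids with a given first piece. We need one consequence of the solution of this model by Baxter (1980).

**Proposition 2** *The series $F$ has radius of convergence $z_c=(5\sqrt5-11)/2$. As $t\downarrow0$, the difference $F(z_c)-F(z_ce^{-3t})$ is asymptotic to a positive multiple of $t^{5/6}$.*

This exponent is known (Dhar, 1983). The usual derivations assume analyticity properties of an infinite-volume limit. Supplement D derives Proposition 2 from two published finite matrix identities, so those assumptions are not needed here.

Put $z=z_ce^{-3t}$ and $\vartheta_x=1$. Formula (4), summed over the pyramids that visit a given finite set, defines a stationary conjugate gamma process $(G^t_u)_{u\in\mathbb L}$. Its marginal scale is $m(t)=H(\{0\})=1+3zF'(z)$.

### 5.2. The continuum limit

We write $f\asymp g$ when $f/g$ lies between two positive constants. For $x\in\mathbb R^2$, let $x_t$ be a lattice point nearest to $t^{-5/12}x$.

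**Theorem 4** *For every $a>0$ there is a dependent Lévy process $(G_x)_{x\in\mathbb R^2}$ with the following properties.*

*(i) Each $G_x$ is $\Gamma\mathrm P(a\alpha,1)$. On every finite set, $\psi=a\log P$ with $P$ multi-affine. Hence the process is Poisson-conjugate, and Theorem 3 applies.*

*(ii) Its law is invariant under translations of the plane.*

*(iii) Its correlation function $C(x)=C(0,x)$ is continuous, is integrable, tends to zero at infinity, and satisfies*

$$1-C(x)\asymp\min\{1,|x|^{2/5}\}. \tag{10}$$

*Its Laplace exponents are the limits of those of $(G^t_{x_t}/m(t))_x$ along a sequence $t\downarrow0$.*

The exponents $5/12$ and $2/5$ agree with the predictions of conformal field theory for the Yang–Lee singularity (Cardy, 1985). We know of no earlier proof of the correlation estimate (10).

Proposition 2 gives only the sum of all correlations on the lattice, which is of order $t^{-5/6}$. That sum could come from many sites with tiny correlations, and then no continuous limit would exist. The proof rules this out with a lower bound on high moments by a sum over trees. It then uses (7) and planarity to show that the strongly correlated sites fill a disc.

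## 6. Conclusions

Among the dependent Lévy processes of Section 2.1, conjugacy separates the beta and gamma processes sharply. Beta processes can keep it only through independence or equality. Gamma processes keep it through heap decompositions, and these are rich enough to produce a stationary, continuously varying prior on the plane.

Theorem 4 is an existence result with explicit lattice approximations. We have not proved that the limit is unique or isotropic, and we give no efficient algorithm for evaluating its polynomials $P$. Whether a comparable prior exists on $\mathbb R^3$ remains open.

## Supplementary Material

### A. Proof of Theorem 1

**Lemma 1** *If a Poisson-conjugate pair $(\Phi_x,\Phi_y)$ is neither independent nor proportional, then both members are gamma processes with the same shape $a$.*

*Proof.* The difference $\rho_x-re^{-bp}\rho_x$ is a nonnegative measure of mass at most $\psi(n)$. Since $\rho_x$ has infinite mass near zero, $r=1$. Comparison with $e^{-n_xp}\rho_x$ then gives $b\ge n_x$.

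On $(0,\infty)^2$ put $m_x=\partial_x\psi$, $m_y=\partial_y\psi$ and $w=-\partial_x\partial_y\psi$. Dependence gives $w>0$. If $\psi_x$ is the exponent of $\rho_x$, conjugacy gives

$$-\partial_xm_x=v_x(m_x),\qquad v_x=-\psi_x''\circ(\psi_x')^{-1}.$$

Differentiating in the $y$ coordinate gives $\partial_x\log w=-v_x'(m_x)$. Differentiating again gives $\partial_y\partial_x\log w=v_x''(m_x)w$. By symmetry, $v_x''(m_x)=v_y''(m_y)$.

The pair is not proportional, so the Hessian of $\psi$ is nonsingular and $(m_x,m_y)$ ranges over an open set. The analytic functions $v_x''$ and $v_y''$ therefore equal one constant.

As $b\to\infty$, both $\psi_x'(b)$ and $\psi_x''(b)/\psi_x'(b)$ tend to zero, the latter because the support of $\rho_x$ accumulates at zero. Thus $v_x(m)=o(m)$ at zero, and likewise for $y$. Hence $v_x(m)=v_y(m)=m^2/a$ for some $a>0$. Solving this differential equation gives $\psi_x(s)=a\log(1+\theta_xs)$, and likewise for $y$. ∎

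*Proof of Theorem 1.* Sufficiency follows from conjugacy at a single covariate.

For necessity, fix $x\ne y$. An update changes $\rho_x$ by a finite measure, so it preserves the discount $\sigma$ at $x$. Put

$$N_k(t)=\int\pi_x(1-\pi_x)^k(1-\pi_y)^t\,\rho(d\pi),\qquad k=0,1,\dots$$

For integer $t\ge0$, the beta integral gives

$$\frac{N_{k+1}}{N_{k+1}-N_{k+2}}-\frac{N_k}{N_k-N_{k+1}}=\frac1{1-\sigma}. \tag{11}$$

Each $N_k$ is bounded and analytic on $\operatorname{Re}t>0$. A bounded analytic function there that vanishes at all positive integers is zero. After clearing denominators, (11) therefore holds for all real $t>0$.

For such $t$, define $e>0$ by $N_0/(N_0-N_1)=1+e/(1-\sigma)$. By (11), $N_k$ is proportional to $\int_0^1\pi^{-\sigma}(1-\pi)^{e+k-1}d\pi$. Moments determine a finite measure on $[0,1]$, so the tilted marginal has the form (3) for real $t$ as well. The same argument applies with $x$ and $y$ exchanged.

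Consequently the pair with jumps $p=-\log(1-\pi)$ is Poisson-conjugate. Its marginal densities are

$$a(1-e^{-p})^{-1-\sigma}e^{-(c+\sigma)p},$$

which are not gamma Lévy densities. By Lemma 1, either the pair is independent or $p_y=\lambda p_x$ for a constant $\lambda>0$.

In the second case, comparison of the densities at zero shows that the discounts agree. Then $\sinh(\lambda p/2)/\sinh(p/2)$ is a multiple of an exponential. It is also even, hence constant, and so $\lambda=1$. ∎

### B. Proofs for Section 4

*Convergence and sufficiency in Theorem 2.* Let $Z(u)$ denote $Z_V$ with each $z_S$ replaced by $z_Su^S$, where $u^S=\prod_{x\in S}u_x$. For $u_x=(1+\vartheta_xs_x)^{-1}$, direct expansion gives

$$Z(u)\prod_x(1+\vartheta_xs_x)=\sum_AZ_{V\setminus A}\prod_{x\in A}\vartheta_xs_x. \tag{12}$$

For admissible activities, this shows that $Z(r,\dots,r)>0$ for $0\le r\le1$. By (2), the Taylor coefficients of $-\log Z(r,\dots,r)$ are nonnegative. Pringsheim's theorem then gives convergence at $r=1$, and hence convergence of all series in (2).

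The exponent of (4) is

$$a\sum_x\log(1+\vartheta_xs_x)+a\sum_\xi\mu(\xi)\Big(1-\prod_xu_x^{h_x(\xi)}\Big).$$

By (2) and (12), this equals (5). Since $P$ is multi-affine,

$$\psi(n+se_x)-\psi(n)=a\log(1+s\theta_x(n)). \tag{13}$$

The left side is the exponent of the $x$-marginal of (1), which proves conjugacy. ∎

**Lemma 2** *Let $P(s)=\sum_{A\subseteq V}P_As^A$ have positive coefficients, and suppose that $\log P$ is a Laplace exponent. Then $P$ has the form (5), with $\vartheta_x=P_V/P_{V\setminus x}$ and admissible activities that vanish on one-point pieces.*

*Proof.* With these scales, write

$$P(s)=P_V\prod_x(s_x+1/\vartheta_x)\cdot Z(u).$$

Here $Z$ is multi-affine in $u$, has constant term one, and has no linear terms. By induction on $|S|$, there are unique real numbers $z_S$, $|S|\ge2$, such that $Z=1+\sum_I\prod_{S\in I}(-z_Su^S)$, summed over layers.

Modulo the squares $u_x^2$, we have $-\log Z=\sum_Sz_Su^S$. So for $|S|\ge2$, as all coordinates of $s$ tend to infinity,

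$$(-1)^{|S|-1}\partial_S\log P=(z_S+o(1))\prod_{x\in S}\vartheta_xu_x^2.$$

The left side is nonnegative, so $z_S\ge0$. Admissibility follows from (12) and the positivity of the $P_A$. ∎

*Necessity in Theorem 2.* By Lemma 1 and irreducibility, all marginals are gamma with one shape $a$. Updating preserves this shape, since $r=1$. Thus $P=e^{\psi/a}$ is affine in each variable, and so is a multi-affine polynomial with $P_x>0$.

We have $P_{\{x,y\}}\ge0$ because $P$ is positive. Equality would make $\Phi_x$ and $\Phi_y$ proportional, so $P_{\{x,y\}}>0$. Monotone convergence gives

$$\rho(p_x>0,\,p_y>0)=a\log\frac{P_xP_y}{P_{\{x,y\}}}<\infty.$$

For any $A$, the difference $\sum_{x\in A}\psi(se_x)-\psi(s1_A)$ lies between zero and the sum of these masses over pairs in $A$. Letting $s\to\infty$ shows that $P_A>0$. Lemma 2 now applies, and the exponent determines $\rho$. ∎

*Proof of Proposition 1.* The heaps on $A$ that avoid $B$ have total weight $Z_{V\setminus(A\cup B)}/Z_{V\setminus B}$. Together with (2), this gives (6). Differentiating (5) twice at zero identifies $C(x,y)$ as the correlation.

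By (6), $C$ is symmetric and increasing in each argument. This proves (7) when $A$ meets $B$. Otherwise, stop the random heap at the first layer that meets $B$, and let $A'$ be the union of that layer. Weights are multiplicative, so the remaining layers form a random heap on $A'$. The conditional probability of visiting $y$ is thus at least $C(A',y)\ge\min_{x\in B}C(x,y)$. ∎

*Proof of Theorem 3.* By (13), the unseen atoms form $\Gamma\mathrm P(a\alpha,\theta_x(n))$. The jumps at observed atoms are independent, with Laplace transforms given by the right side of (9).

Put $\lambda(n)=1/\theta_x(n)$. Then

$$\frac a{\lambda(n)+s}=\int p_xe^{-\langle n,p\rangle-sp_x}\rho(dp).$$

Apply $\partial^y$ in $n$, with $y\ne0$, multiply by $s^2$, and let $s\to\infty$. This shows that $(-1)^{|y|-1}\partial^y\lambda\ge0$.

Now $\psi(n+se_x)$ equals $a\log(\lambda(n)+s)$ plus a function of $n$ alone. By Faà di Bruno's formula, $(-1)^{|y|-1}\partial^y\psi(n+se_x)$ is a polynomial of degree at most $|y|$ in $(1+s\theta_x(n))^{-1}$. Its nonconstant coefficients are nonnegative, by the signs just found. Its constant term is the limit of a nonnegative function as $s\to\infty$. Each jump is therefore a mixture of $\mathrm{Gamma}(j,\theta_x(n))$ laws with $0\le j\le|y|$, which proves (8).

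For $N_x\ge1$ draws from a normalized measure, use the identity

$$G_x(\Omega)^{-N_x}=\frac1{\Gamma(N_x)}\int_0^\infty n_x^{N_x-1}e^{-n_xG_x(\Omega)}dn_x,$$

as in (James et al., 2009). It expresses the posterior as a mixture of (8) over $n$. Normalization removes the scale $\theta_x(n)$, and the vector $(J_i)$ has finitely many possible values. ∎

### C. Proof of Theorem 4

The shape $a$ only multiplies the Lévy measure, so take $a=1$. For $z<z_c$, the series (2) converge in every finite region of $\mathbb L$, so the activities there are admissible. Formulas (4)–(7) pass to $\mathbb L$ by monotone convergence.

Write

$$C_t(x)=C(0,x),\qquad D_t=1-C_t,\qquad \chi(t)=\sum_{x\in\mathbb L}C_t(x).$$

The function $C_t$ is even and invariant under rotation by $2\pi/3$. By (7), $C_t(x+y)\ge C_t(x)C_t(y)$. Below, $t$ is sufficiently small and constants do not depend on $t$.

#### C.1. Moments and monotonicity

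Define

$$\kappa(x_1,\dots,x_k)=\sum_\xi\mu(\xi)\prod_ih_{x_i}(\xi),\qquad M_k=\sum_{x_2,\dots,x_k}\kappa(0,x_2,\dots,x_k).$$

Since $\sum_xh_x(\xi)=3|\xi|$, translation invariance gives $M_k=(-d/dt)^kF(z_ce^{-3t})$. Also $m=1+M_1$. Each $M_k$ is monotone in $t$, so the monotone density theorem (Bingham et al., 1987, §1.7) lets us differentiate the asymptotics in Proposition 2. With $(\cdot)_j$ the rising factorial,

$$m\sim\mathrm{const}\cdot t^{-1/6},\qquad M_k\sim m\,(1/6)_{k-1}\,t^{1-k}.$$

For $k\ge2$ distinct points, (4) shows that $\kappa$ is the mixed moment $\int\prod_ip_{x_i}\,\rho(dp)$. Hence $\kappa(0,x)=m^2C_t(x)$ for $x\ne0$, while $\kappa(0,0)\le m^2$. It follows that $\chi=M_2/m^2+O(1)$, and so

$$\chi\sim\frac1{6tm}\asymp t^{-5/6},\qquad \frac{M_k}{m^k\chi^{k-1}}\longrightarrow6^{k-1}(1/6)_{k-1}. \tag{14}$$

For $x\ne0$, each of the three quantities

$$C_t(x),\qquad mD_t(x),\qquad \frac{C_t(x)}{mD_t(x)}$$

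is nonincreasing in $t$. For the first this follows from (6). The second is the weight of the heaps on $0$ that avoid $x$.

For the third, let $H_U$ count heaps inside a finite region $U\ni0$. Expanding $Z_U$ according to the piece that covers $0$ gives

$$\frac1{H_U(0)}=1-z\sum_{\text{pieces }S:\ 0\in S\subseteq U}H_{U\setminus0}(S\setminus0).$$

Thus $1/H_{U\setminus x}(0)-1/H_U(0)$ is a series in $z$ with nonnegative coefficients. As $U\uparrow\mathbb L$, it tends to $C_t(x)/(mD_t(x))$.

The last two monotonicity properties give, for $t\le t'$,

$$\frac{m(t')}{m(t)}D_{t'}(x)\le D_t(x)\le\frac{m(t')}{m(t)\,C_{t'}(x)}. \tag{15}$$

#### C.2. Many sites are strongly correlated

**Lemma 3** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $|\{x:D_t(x)<\varepsilon\}|\ge c_\varepsilon\chi(t)$ for all small $t$.*

*Proof.* It suffices to find $\eta>0$ such that

$$|\{x:C_t(x)>\eta\}|\ge\chi(t)/10\quad\text{for all small }t. \tag{16}$$

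Indeed, apply (16) at $t'=Kt$ with $K$ a large constant, and use (14) and the upper bound in (15).

*Step 1: a lower bound by trees.* Let $W=\{x_1,\dots,x_k\}$ consist of $k\ge3$ distinct sites. Apply Lemma 2 to the marginal process on $W$. This gives a second representation of $\rho_W$ in the form (4), with pieces inside $W$. Let its scales be $\vartheta_i$ and its two-point activities be $z_{ij}$. Write $C_{ij}=C_t(x_i-x_j)$. By (6),

$$\vartheta_i=\frac{H(W)}{H(W\setminus x_i)}=m\,\big(1-C(x_i,W\setminus x_i)\big)\ge m\Big(1-\sum_{j\ne i}C_{ij}\Big). \tag{17}$$

In the second representation, the jumps that are positive exactly at $x_i$ and $x_j$ come from stacks of the piece $\{x_i,x_j\}$. Their mass is $-\log(1-z_{ij})$. In the lattice representation, the same mass is at least $\mu[x_i,x_j]-\sum_{l\ne i,j}\mu[x_i,x_j,x_l]$.

Computing a third mixed moment in the second representation also gives

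$$\kappa(x_i,x_j,x_l)\ge\vartheta_i\vartheta_j\vartheta_l\,\rho_W(p_{x_i}p_{x_j}p_{x_l}>0)=\vartheta_i\vartheta_j\vartheta_l\,\mu[x_i,x_j,x_l].$$

The function $1-e^{-u}$ is increasing and 1-Lipschitz on $[0,\infty)$. These facts and (6) therefore imply

$$z_{ij}\ge C_{ij}-\sum_{l\ne i,j}\frac{\kappa(x_i,x_j,x_l)}{\vartheta_i\vartheta_j\vartheta_l}. \tag{18}$$

Let $T$ be a tree on $\{1,\dots,k\}$ with degrees $d_i$, and consider pyramids that use each edge of $T$ once as a piece. Choose the first edge in $k-1$ ways. At each vertex, put the incident edge nearest to the first edge lowest, and order the other incident edges freely. This gives $(k-1)\prod_i(d_i-1)!$ distinct pyramids, each of mass $(k-1)^{-1}\prod_{ij\in T}z_{ij}$. Their jump at $x_i$ has mean $d_i\vartheta_i$. Therefore

$$\kappa(x_1,\dots,x_k)\ge\sum_T\ \prod_i(d_i!\,\vartheta_i)\prod_{ij\in T}z_{ij}. \tag{19}$$

There are $(k-2)!/\prod_i(d_i-1)!$ trees with given degrees. Hence

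$$\sum_T\prod_id_i!=(k-2)!\,[u^{k-2}](1-u)^{-2k}=(k-2)!\binom{3k-3}{k-2}. \tag{20}$$

*Step 2: a random embedding.* Suppose that (16) fails for every $\eta$. Then there is a sequence along which $t\to0$, $\eta\to0$ and

$$\tilde\chi:=\sum_xC_t(x)\mathbf 1\{C_t(x)\le\eta\}\ge0.9\,\chi.$$

Fix $k$ and $T$. Put $x_1=0$, and give the edges of $T$ independent increments with the symmetric law $C_t(x)\mathbf 1\{C_t(x)\le\eta\}/\tilde\chi$. Every point mass of this law is at most $\eta/\tilde\chi$. The same bound holds for the law of $x_i-x_j$ whenever $i\ne j$. Thus

$$\mathbb E\,C_{ij}\le\eta\chi/\tilde\chi\to0.$$

Let $ij$ be an edge and $l$ a third vertex. Given the increment along $ij$, the point masses of $x_l-x_i$ are again at most $\eta/\tilde\chi$. By (14),

$$\mathbb E\,\frac{\kappa(x_i,x_j,x_l)}{m^3C_{ij}}\le\frac{\eta M_3}{m^3\tilde\chi^2}\to0.$$

Since $C_t(0)=1$, the sites are distinct with probability tending to one. By (17) and (18), with probability tending to one we also have $\vartheta_i\ge(1-o(1))m$ at all vertices and $z_{ij}\ge(1-o(1))C_{ij}$ on all edges. Summing over distinct sites with $x_1=0$, we obtain

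$$\sum_{x_2,\dots,x_k}\ \prod_i\vartheta_i\prod_{ij\in T}z_{ij}\ge(1-o(1))\,m^k\tilde\chi^{k-1}.$$

*Step 3: the contradiction.* Combine this with (14), (19), (20) and the bound $(1/6)_{k-1}\le(k-1)!$. For every $k\ge3$,

$$(k-1)\,6^{k-1}\ge0.9^{\,k-1}\binom{3k-3}{k-2}.$$

Taking $k$th roots and letting $k\to\infty$ gives $6\ge0.9\cdot27/4=6.075$, which is false. ∎

#### C.3. The correlated sites fill a disc

**Lemma 4** *There are $\delta>0$ and radii $R_t\asymp t^{-5/12}$ such that $C_t(x)\ge2^{-8}$ for $|x|\le R_t$, and $D_t(x)\ge\delta$ for $|x|>R_t$.*

*Proof.* Let $U$ be the connected component of $0$ in the finite set $\{C_t\ge1/2\}$. Let $\partial U$ be its outer vertex boundary, and put $R_t=\max_{x\in U}|x|$. By (15) with $t'$ fixed, the correlation between neighbors tends to one. So $1/4\le C_t<1/2$ on $\partial U$.

We first show that a random heap on $0$ stays in $U$ with probability bounded below. The covering step adapts a resistance argument of (Barlow et al., 2005).

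Choose a maximal set $y_1,\dots,y_N\in\partial U$ with pairwise correlations below $2/3$. The sets $y_i+\{C_t\ge0.9\}$ are disjoint, since $0.9^2>2/3$. They lie in $\{C_t\ge1/5\}$, which has at most $5\chi$ points. By Lemma 3, $N$ is at most a constant $N_0$.

The sets $B_i=\{x\in\partial U:C(x,y_i)\ge2/3\}$ cover $\partial U$. By (7), $C(0,B_i)\le\frac32C_t(y_i)\le\frac34$. By (6) and subadditivity of $\mu$,

$$1-C(0,\partial U)\ge\prod_i\big(1-C(0,B_i)\big)\ge4^{-N_0}=:\delta.$$

The sites visited by a heap on $0$ form a connected set. A heap that visits a site outside $U$ must therefore visit $\partial U$. Hence $D_t\ge\delta$ outside $U$. Lemma 3 now gives $|U|\ge c_\delta\chi$, so $R_t^2$ is at least a constant multiple of $\chi$.

Next take $y\in U$ with $|y|=R_t$, and a lattice path in $U$ from $0$ to $y$. Its translates by integer multiples of $y$ form a doubly infinite path $\mathcal P$ within distance $R_t$ of the line $\mathbb Ry$.

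Put $\zeta=e^{2\pi i/3}$, and let $x\in\mathbb L$ satisfy $|x|\le R_t$. The paths $\mathcal P$ and $x+\zeta\mathcal P$ run along transverse strips, so they cross. The lattice is planar, so they share a vertex. Thus

$$x=u+jy-\zeta u'-j'\zeta y\qquad\text{for some }u,u'\in U\text{ and }j,j'\in\mathbb Z.$$

This forces $|j-j'\zeta|\le3$, and hence $|j|,|j'|\le3$. So $x$ is a sum of at most eight vectors with $C_t\ge1/2$, which gives $C_t(x)\ge2^{-8}$.

Summing this bound over the disc shows that $R_t^2$ is at most a constant multiple of $\chi$. By (14), $R_t\asymp t^{-5/12}$. ∎

#### C.4. Passage to the limit

For $x\ne0$, take $t'$ to be a small constant times $|x|^{-12/5}$, so that $|x|\le R_{t'}$. If $t\le t'$, Lemma 4 and (15) give

$$D_t(x)\le K\,(t^{5/12}|x|)^{2/5}. \tag{21}$$

If $t>t'$, the same bound holds after enlarging $K$, because $D_t\le1$.

For large $|x|$, take instead $t'$ to be a large constant times $|x|^{-12/5}$, so that $|x|>R_{t'}$. Use (15) if $t\le t'$, and the monotonicity of $C_t$ otherwise. This gives

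$$D_t(x)\ge K^{-1}\min\{1,(t^{5/12}|x|)^{2/5}\}. \tag{22}$$

Let $A\subset\mathbb R^2$ be finite. For small $t$, the set $A_t=\{x_t:x\in A\}$ has $|A|$ points. The coefficient of $s^A$ in the polynomial of the rescaled process is

$$P^t_A=H(A_t)/m^{|A|}\in(0,1].$$

For a nonempty lattice set $B$ and $u\notin B$, (6) gives $H(B\cup u)=mH(B)(1-C(B,u))$. By (7), $|C(B,u)-C(B,u')|\le D_t(u-u')$. So by (21), moving one point of $A$ a distance $r$ changes $P^t_A$ by at most $K(r+2t^{5/12})^{2/5}$.

Choose a sequence $t\downarrow0$ along which $P_A^t$ converges for all sets $A$ of rational points. The last estimate extends the convergence to every finite $A$. It also shows that the limits $P_A$ are translation invariant, because $(x+y)_t-x_t-y_t$ is bounded.

For finite $V$, let $P(s)=\sum_{A\subseteq V}P_As^A$. The function $\log P$ is a pointwise limit of Laplace exponents and is continuous at zero. It is therefore the exponent of an infinitely divisible law on $[0,\infty)^V$. Its one-dimensional restrictions are $\log(1+s)$, so there is no drift. These exponents are consistent in $V$. Multiplying them by $a$ and applying Kolmogorov's extension theorem gives a process satisfying (i) and (ii).

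Bounds (21) and (22) give (10). Fatou's lemma and (14) give $\int C<\infty$. Finally, $|C(x)-C(y)|\le1-C(x-y)$, so $C$ is uniformly continuous. Being also integrable, it tends to zero at infinity. ∎

### D. Proof of Proposition 2

We follow the functional-equation method of Baxter & Pearce (1982), at fixed width and small activity.

#### D.1. The finite identities

Define

$$Q(q)=\prod_{j\ge1}(1-q^j),\qquad f(w;q)=Q(q)\prod_{j\ge1}(1-q^{j-1}w)(1-q^j/w).$$

For $0<q<1$, write $f(w)=f(w;q^5)$, $f_1=f(q)$ and $f_2=f(q^2)$. Put

$$W_1=\frac{f(qw)}{f_1},\quad W_2=\sqrt{\frac{-q}{f_1f_2}}\,f(w),\quad W_3=\frac{f(q^2w)}{f_2},\quad W_4=\frac{wf(q/w)}{f_1},\quad W_5=\frac{f(q^2/w)}{f_2}.$$

A *row* is a cyclic 0–1 sequence of length $N$ with no adjacent ones. The matrix $T(w)$ is indexed by rows. Its $(\sigma,\tau)$ entry is the product over $j$ of the weights of the words $\sigma_j\sigma_{j+1}\tau_{j+1}\tau_j$, given by:

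| Word | 0000 | 1000, 0010 | 0100, 0001 | 1010 | 0101 | other |
|---|---|---|---|---|---|---|
| Weight | $W_1$ | $W_2$ | $W_3$ | $W_4$ | $W_5$ | $0$ |

We use the commutation relation of (Baxter, 1982, Chapter 14) and the functional relation of (Baxter & Pearce, 1982). Both are algebraic identities for finite $N$. In the present multiplicative notation they read

$$T(w)T(w')=T(w')T(w), \tag{23}$$

$$T(w)T(q^3w)=\phi(w)^NI+\Big(\frac{qf(w)}{f_2}\Big)^NT(q^4w),\qquad\phi(w)=\frac{f(q^2w)f(q^2/w)}{f_2^2}. \tag{24}$$

At $w=q$ we have $W_4=0$, $W_1W_5=W_3^2$ and $(W_2W_3)^2/W_1^4=-z(q)$, where

$$z(q)=q\,(f_1/f_2)^5.$$

Thus $T(q)/W_1^N$ is the hard hexagon transfer matrix at activity $-z(q)$.

#### D.2. The series $F$

Fix $N$ and let $q\to0$. Constants in this subsection may depend on $N$.

The matrix $T(q)$ tends to the projection onto the empty row. It therefore has a simple eigenvalue near one, with an eigenvector $v$ satisfying $v_\emptyset=1$ and $v_\tau\to0$ for all other rows. By (23), $T(w)v=\Lambda(w)v$ for all $w$. Reading off the entry of the empty row gives

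$$\Lambda(w)=\sum_\tau v_\tau\,W_1^{N-2|\tau|}(W_2W_3)^{|\tau|},$$

where $|\tau|\le N/2$ counts the ones in $\tau$.

On the annulus $q^3\le|w|\le1$, we have $W_1\to1$ and $W_2W_3=O(q^{1/2})$ uniformly. Hence $\Lambda\to1$ there, and $\log\Lambda$ has a Laurent series $\sum_jc_jw^j$.

On $|w|=q^4$ we have $W_1=O(1)$ and $W_2W_3=O(q^{-1/2})$, so $\Lambda=O(q^{-N/4})$. For $|w|=1$, (24) therefore gives

$$\log\Lambda(w)+\log\Lambda(q^3w)=N\log\phi(w)+O(q^{3N/4}).$$

The product formula for $f$ gives

$$\log\phi(w)=\sum_{j\ge1}\frac{(q^{2j}+q^{3j})(2-w^j-w^{-j})}{j(1-q^{5j})}.$$

Comparing Laurent coefficients determines $c_j(1+q^{3j})$ up to $O(q^{3N/4})$, uniformly in $j$. Since $\sum_{j\in\mathbb Z}q^j/(1+q^{3j})$ is bounded,

$$\frac{\log\Lambda(q)}N=\sum_{j\ge1}\frac{q^{2j}+q^{3j}}{j(1-q^{5j})}\Big(1-\frac{q^j+q^{2j}}{1+q^{3j}}\Big)+O(q^{3N/4}).$$

Subtract $\log W_1=\log(f_2/f_1)$. The main term becomes $\sum_jg(q^j)/j$, where

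$$g(y)=\frac{-2y+3y^2+3y^3-2y^4-2y^5}{1-y^5}+\frac{y-y^2-2y^3-y^4+y^5+2y^6}{1-y^6}.$$

This sum is $\log\mathcal K(q)$, where $\mathcal K$ is Baxter's product

$$\mathcal K(q)=\frac{f_1^2\,Q(q^5)^3}{f_2^3}\cdot\frac{f(q^2;q^6)\,f(q^3;q^6)}{f(q;q^6)\,Q(q^6)^3}.$$

The partition function on the $N\times L$ torus is the trace of the $L$th power of the transfer matrix. As $L\to\infty$, its logarithm per site converges to $N^{-1}\log(\Lambda(q)/W_1^N)$, uniformly for small complex activity.

For $L\ge N$, pyramids with fewer than $N/2$ pieces do not wrap around the torus. By (2), the Taylor coefficients of this limit agree with those of $-F$ below order $N/2$. Since $N$ is arbitrary, we have the identity of power series

$$F(z(q))=-\log\mathcal K(q). \tag{25}$$

#### D.3. The singularity

Put $q=e^{-\epsilon}$ and $r_M=e^{-4\pi^2/(M\epsilon)}$. The classical modular transformations give, as $\epsilon\downarrow0$,

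$$f(q^j;q^M)=2\sqrt{\frac{2\pi}{M\epsilon}}\;q^{-\frac{(M-2j)^2}{8M}}\,r_M^{1/8}\Big(\sin\frac{\pi j}M-r_M\sin\frac{3\pi j}M+O(r_M^3)\Big),$$

$$Q(q^M)^3=\Big(\frac{2\pi}{M\epsilon}\Big)^{3/2}q^{-M/8}\,r_M^{1/8}\big(1-3r_M+O(r_M^3)\big).$$

In $z(q)$ and $\mathcal K(q)$, all the prefactor powers of $q$, $\epsilon$ and $r_M$ cancel. What remains is

$$z(q)=z_c\big(1-5\sqrt5\,r_5+O(r_5^2)\big),\qquad\log\mathcal K(q)=\mathrm{const}+6r_6+O(r_5), \tag{26}$$

with $z_c=(\sin\frac\pi5/\sin\frac{2\pi}5)^5=(5\sqrt5-11)/2$.

An identity of Ramanujan (Berndt, 1991, Chapter 19, Entry 9) gives $qz'(q)/z(q)=Q(q)^5/Q(q^5)>0$. So $z(q)$ maps $[0,1)$ onto $[0,z_c)$ with an analytic inverse. By (25), $F$ continues analytically along $[0,z_c)$. Its coefficients are nonnegative, so by Pringsheim's theorem the series converges on this interval, and (25) holds for all $0<q<1$.

If $z=z_ce^{-3t}$, then (26) gives $3t\sim5\sqrt5\,r_5$. Since $r_6=r_5^{5/6}$,

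$$F(z_c)-F(z_ce^{-3t})\sim6\Big(\frac{3t}{5\sqrt5}\Big)^{5/6}.$$

In particular $F$ is singular at $z_c$, which is therefore its radius of convergence. ∎
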